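# Rates for ℓ¹-penalized estimators from a sign condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short common proof of the adaptive rates announced by Loubes (2007) for ℓ¹-penalized estimators in regression, in linear inverse problems and in density estimation. It uses first-order optimality and one Cauchy–Schwarz inequality, with no oracle and no splitting of the penalty. The two regression rates are false as printed; we prove sharp corrected versions under sub-Gaussian noise. For a log-density in $B^s_{p\infty}$, $s>1/p$, and a wavelet model of dimension of order $n/\log n$, we obtain the printed rate. A separate argument shows that the density estimator need not be assumed bounded.

**Résumé**

**Vitesses des estimateurs pénalisés ℓ¹ par une condition de signe.** Nous déduisons des conditions du premier ordre, sans oracle, les vitesses annoncées par Loubes (2007). Les deux énoncés de régression sont corrigés et démontrés pour un bruit sous-gaussien. Pour une log-densité dans $B^s_{p\infty}$, $s>1/p$, et un modèle d'ondelettes de dimension d'ordre $n/\log n$, nous obtenons la vitesse annoncée.

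## 1. Introduction

An ℓ¹ penalty of size $\sqrt{\log n/n}$ yields estimators that adapt to unknown smoothness. This is the main result of Loubes' Note [7], where it is stated without proof as three theorems, one for each model. The method of [7], developed in [8,9] and for general convex losses in [12], compares the estimator with a sparse approximation of the target, called an oracle. For a density, one must construct this oracle, bound it uniformly, and relate the Kullback–Leibler divergence to the $L^2$ distance at both the oracle and the estimator. One then splits the penalty along the support of the oracle and balances the resulting terms.

The proof below needs none of these steps. Each coefficient of the estimator has sign opposite to the corresponding coefficient of the gradient of the risk, and this lets us compare the estimator directly with the target.

The ingredients have precedents. Huang and Zhang [6] use the same sign information and the same pairing of gradient and error, but their fast rates go through a sparse target and its support. Miller and Hohage [10] combine a two-sided Lipschitz condition with thresholded approximations. Our Lemma 1 is closest in spirit to Pang's error bound for strongly monotone variational inequalities [11]. Its right-hand side is the ideal risk of Donoho and Johnstone [4], which we evaluate by classical computations [5]. In the two regression models the estimator is a soft thresholding rule, and the familiar scalar argument is as short as ours. The gain is that the same few lines now cover the likelihood estimator, whose coordinates are coupled.

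Two statements of [7] have to be corrected. Its Theorem 1 omits a logarithmic factor. Its Theorem 2 has a doubled exponent and omits a restriction on $p$; the right exponent appears in [8], for the critical value of $p$. Remark 2 proves that these corrections are necessary. We read the conditions of [7] on the penalty level, the singular values and the resolution as exact orders of magnitude.

Section 2 contains the general inequality. Section 3 derives the three theorems, numbered as in [7]. Throughout, $n\ge2$ and $\delta=\sqrt{\log n/n}$.

## 2. An inequality for ℓ¹-penalized M-estimators

Let $H$ be a real Hilbert space with a finite or countable orthonormal basis. Write $u_j$ for the coefficients of $u\in H$. In the applications, $g$ is the estimator, $g_0$ is the target and $D$ is the gradient of the risk at $g$.

**Lemma 1.** *Let $g,g_0,D\in H$, $h=g-g_0$, $\tau_j\in[0,\infty]$ and $K>0$. Suppose that*

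$$D_jg_j\le0\quad\text{and}\quad |D_j|\le\tau_j\qquad\text{for all }j,\tag{1}$$

$$\|h\|^2+\|D\|^2\le K\langle D,h\rangle.\tag{2}$$

*Then*

$$\|h\|^2+\|D\|^2\le K^2\sum_j\min(g_{0,j}^2,\tau_j^2).$$

*Proof.* By (1), $D_jh_j\le-D_jg_{0,j}\le|g_{0,j}||D_j|$, and also $D_jh_j\le\tau_j|h_j|$ when $\tau_j$ is finite. Hence

$$D_jh_j\le\min(|g_{0,j}|,\tau_j)\,(h_j^2+D_j^2)^{1/2}.$$

Sum over $j$, apply the Cauchy–Schwarz inequality, and use (2). ∎

The penalty supplies (1). Suppose that $g$ minimizes $F(u)+\sum_j\mu_j|u_j|$ over a finite set of coordinates, where $F$ is differentiable. Write $\partial_jF(g)=D_j-\xi_j$, where $\xi_j$ is the noise. The first-order condition is

$$D_j=\xi_j-\mu_jz_j,\qquad |z_j|\le1,\quad z_jg_j=|g_j|.$$

Therefore

$$|\xi_j|\le\mu_j\quad\Longrightarrow\quad D_jg_j\le0\ \text{ and }\ |D_j|\le2\mu_j.\tag{3}$$

A coordinate left out of the model has $g_j=0$, so it satisfies (1) with $\tau_j=\infty$. Thus the lemma includes the truncation bias.

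**Remark 1.** Lemma 1 replaces the intermediate inequality (4) of [7], which we do not use. That inequality also covers nondifferentiable losses, and we recall its classical proof. Let $u$ minimize $F+\mu\|\cdot\|_1$ and let $v$ be a competitor. Suppose that the increments of $F$ and of the excess risk $\mathcal E$ between $u$ and $v$ differ by at most $C\mu\|u-v\|_1$, with $C\le1$. Then

$$\mathcal E(u)-\mathcal E(v)\le\mu\sum_j\big(C|u_j-v_j|+|v_j|-|u_j|\big)\le\mu\sum_j\min\big((1+C)|u_j-v_j|,\,2|v_j|\big).$$

This gives (4) of [7], provided that $\mathcal E(u)\ge c\,d^2(u,f_0)$ and $\mathcal E(v)\le d^2(v,f_0)$.

## 3. Application to three nonparametric models

The symbol $\lesssim$ hides constants that depend only on the fixed parameters in the assumptions.

### 3.1. The regression framework

Let $y_i=\Phi(f_0)(t_i)+\epsilon_i$, $1\le i\le n$. The noise is not specified in [7]. As in [8], we take it independent, centred and sub-Gaussian: $\mathbf Ee^{x\epsilon_i}\le e^{\sigma^2x^2/2}$ for all real $x$.

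Let $(\varphi_j)_{j\le n}$ and $(\psi_j)_{j\le n}$ be orthonormal bases for the empirical scalar product $\langle\cdot,\cdot\rangle_n$, with $\Phi\varphi_j=\lambda_j\psi_j$ and $\lambda_j>0$. Write $f_0=\sum_j\alpha_j\varphi_j$. Fix $c>\sqrt2\,\sigma$, put $\mu_j=c\delta/\lambda_j$, and define

$$\hat f_n=\arg\min_{f=\sum u_j\varphi_j}\Big\{\sum_{j=1}^n\lambda_j^{-2}\langle y-\Phi f,\psi_j\rangle_n^2+2\sum_{j=1}^n\mu_j|u_j|\Big\}.$$

With $\xi_j=\langle\epsilon,\psi_j\rangle_n/\lambda_j$, half of this criterion is $\frac12\sum_j(u_j-\alpha_j-\xi_j)^2+\sum_j\mu_j|u_j|$. So $D=h=\hat f_n-f_0$, and (2) holds with $K=2$.

Chernoff's bound gives $\mathbf P(|\langle\epsilon,\psi_j\rangle_n|>x)\le2e^{-nx^2/(2\sigma^2)}$. Hence $|\xi_j|\le\mu_j$ for all $j$, outside an event of probability at most

$$\pi_n=2n^{1-c^2/(2\sigma^2)}.$$

This is at most $c'\exp(-\log n/c'^2)$ for a suitable $c'$, as required in [7]. By (3) and Lemma 1, with probability at least $1-\pi_n$,

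$$\|\hat f_n-f_0\|_n^2\le2\sum_{j=1}^n\min(\alpha_j^2,4\mu_j^2).\tag{4}$$

We shall bound such sums with the inequality

$$\min(x^2,y^2)\le|x|^q|y|^{2-q},\qquad 0<q\le2.\tag{5}$$

### 3.2. The direct model

Here $\Phi=\mathrm{id}$, and $\hat f_n$ is the penalized least squares estimator.

**Theorem 1.** *In the setting of Section 3.1, let $s>0$ and $\sum_j|\alpha_j|^{2/(2s+1)}\le M$. With probability at least $1-\pi_n$,*

$$\|\hat f_n-f_0\|_n^2\le2M\Big(\frac{4c^2\log n}{n}\Big)^{2s/(2s+1)}.$$

*Proof.* Insert (5), with $q=2/(2s+1)$, into (4). ∎

### 3.3. The inverse model

For $s>0$ and $0<p\le2$, put $s'=s+\frac12-\frac1p$. Let $X_{s,p}$ be the set of functions with $\sum_jj^{ps'}|\alpha_j|^p\le1$.

**Theorem 2.** *In the setting of Section 3.1, let $\lambda_j\ge\lambda_*j^{-t}$, with $\lambda_*>0$ and $t\ge0$, and let $f_0\in X_{s,p}$. If*

$$\frac1p\le\frac12+\frac{s}{2t+1},\tag{6}$$

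*then, with probability at least $1-\pi_n$,*

$$\|\hat f_n-f_0\|_n^2\lesssim\Big(\frac{\log n}{n}\Big)^{2s/(2s+2t+1)}.$$

*If (6) fails and $s'>0$, the same holds with the exponent $s'/(s'+t)$.*

*Proof.* Put $\nu=s+t+\frac12$ and $m=\delta^{-1/\nu}$. Condition (6) says that $2t+1-p\nu\le0$. In (4), use $\mu_j\lesssim\delta j^t$, and apply (5) with $q=p$ to the terms $j>m$:

$$\|\hat f_n-f_0\|_n^2\lesssim\delta^2\sum_{j\le m}j^{2t}+\delta^{2-p}\sum_{j>m}j^{ps'}|\alpha_j|^p\,j^{2t+1-p\nu}\le2\delta^2m^{2t+1}=2\delta^{2s/\nu}.$$

If (6) fails and $s'>0$, then $q=2t/(s'+t)$ lies in $(p,2)$ and $t(2-q)=qs'$. Applying (5) to every term gives a constant times $\delta^{2-q}\sum_j(j^{s'}|\alpha_j|)^q\le\delta^{2s'/(s'+t)}$. ∎

**Remark 2 (the corrections are necessary).** Let $\lambda_j=j^{-t}$ and fix $R\ge1$. Put $m=\lceil R\delta^{-1/\nu}\rceil$ and $k=\lfloor R^{-p\nu}m\rfloor$. Since $\nu>1/2$, we have $2m\le n$ for large $n$. Take $\alpha_j=\theta\delta m^t$ for $m<j\le m+k$, and $\alpha_j=0$ otherwise. Then

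$$\sum_jj^{ps'}|\alpha_j|^p\le(2^{|s'|+\nu}\theta)^p.$$

So $f_0\in X_{s,p}$ for some $\theta\in(0,c-\sqrt2\,\sigma)$ independent of $R$ and $n$. By the Chernoff bound above, with probability tending to one, $|\alpha_j+\xi_j|\le\mu_j$ for all $j$. In that case $\hat f_n=0$, and

$$\|\hat f_n-f_0\|_n^2=k\theta^2\delta^2m^{2t}\sim\theta^2R^{2t+1-p\nu}\Big(\frac{\log n}{n}\Big)^{2s/(2s+2t+1)}.$$

With $R=1$, this shows that the first rate in Theorem 2 is sharp for this estimator. So is the rate in Theorem 1, which is the case $t=0$, $p=2/(2s+1)$. The rates $n^{-2s/(2s+1)}$ and $(\log n/n)^{4s/(2s+2t+1)}$ printed in [7] therefore cannot hold uniformly over these classes. Taking $R$ large shows that (6) is necessary for the first rate in Theorem 2.

### 3.4. The density model

Let $\{1\}\cup\{\psi_{jk}:j\ge0,\ 0\le k<2^j\}$ be an orthonormal wavelet basis of $L^2[0,1]$. Let $V_\ell$ be the span of $1$ and of the $\psi_{jk}$ with $j<\ell$. We assume, as usual, that each $V_j$ has an orthonormal basis $(\phi_{jk})_{0\le k<2^j}$ and that

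$$|\phi_{jk}(x)|,\ |\psi_{jk}(x)|\le A2^{j/2}\,\mathbf 1\{|2^jx-k|\le A\}.\tag{7}$$

The wavelets of [2] qualify, once the coarsest space is given an orthonormal basis containing $1$.

Let $X_1,\dots,X_n$ be independent with law $P$ and density $f_0$, and let $P_n$ be their empirical measure. Put $b(\gamma)=\log\int e^\gamma$ and write $f_0=e^{\gamma_0-b(\gamma_0)}$, with $\gamma_0=\sum_{j,k}\beta_{jk}\psi_{jk}$. We use the hypothesis $\gamma_0\in B^s_{p\infty}$ only through its standard expression in a sufficiently regular wavelet basis [1]:

$$\|(\beta_{jk})_k\|_{\ell^p}\le M2^{-j(s+1/2-1/p)}\qquad(j\ge0).\tag{8}$$

Fix $a\ge2$, choose $j_1$ with $a^{-1}\le2^{j_1}\delta^2\le a$, and put $\mu=c\delta$. The estimator of [7] is

$$\hat\gamma_n=\arg\max_{\gamma=\sum_{j<j_1}\sum_ku_{jk}\psi_{jk}}\Big\{P_n\gamma-b(\gamma)-\mu\sum_{j,k}|u_{jk}|\Big\}.$$

Set $\xi_{jk}=(P_n-P)\psi_{jk}$, and let $\Omega_n$ be the event that $|\xi_{jk}|\le\mu$ for all $j<j_1$ and all $k$.

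**Theorem 3.** *Assume (7), (8) with $0<p\le\infty$ and $s>1/p$, and $\|\gamma_0\|_\infty\le B$. There is $c_0=c_0(A,a,B)$ such that, for fixed $c\ge c_0$ and large $n$, $\mathbf P(\Omega_n)\ge1-2/n$. For every fixed $B'$, on $\Omega_n\cap\{\|\hat\gamma_n\|_\infty\le B'\}$,*

$$\|\hat\gamma_n-\gamma_0\|^2\lesssim\Big(\frac{\log n}{n}\Big)^{2s/(2s+1)}.$$

In [7] the class $\Gamma$ containing the target and the estimator is assumed uniformly bounded, so this gives Theorem 3 of [7].

*Proof.* For i.i.d. centred variables bounded by $U$, with variance at most $v$, Bernstein's inequality states that $\mathbf P(|\bar Z_n|>x)\le2\exp\{-nx^2/(2v+2Ux/3)\}$. Apply it with $v=e^{2B}$, $U=2A\sqrt a/\delta$ and $x=c\delta$. For $c\ge c_0$ we get $\mathbf P(|\xi_{jk}|>\mu)\le2n^{-2}$. For large $n$ there are fewer than $n$ indices, which proves the first claim.

Now work on the stated event, and put

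$$g=\hat\gamma_n-b(\hat\gamma_n),\qquad g_0=\log f_0,\qquad h=g-g_0,\qquad D=e^g-e^{g_0}.$$

The partial derivatives of $b(\gamma)-P_n\gamma$ at $\hat\gamma_n$ are $D_{jk}-\xi_{jk}$. By (3), condition (1) holds with $\tau_{jk}=2\mu$ for $j<j_1$. It holds with $\tau_{jk}=\infty$ for $j\ge j_1$, and with $\tau=0$ for the constant function, because $\int D=0$.

Both $|g|$ and $|g_0|$ are at most $T=2\max(B,B')$. By the mean value theorem, $D=wh$ pointwise, with $e^{-T}\le w\le e^T$. Hence $h^2+D^2=(w+w^{-1})Dh\le2e^TDh$, which gives (2). Since $\hat\gamma_n-\gamma_0=h-\int h$, Lemma 1 yields

$$\|\hat\gamma_n-\gamma_0\|^2\lesssim\sum_{j<j_1}\sum_k\min(\beta_{jk}^2,\delta^2)+\sum_{j\ge j_1}\sum_k\beta_{jk}^2.$$

Put $q=\min(p,2)$ and $r=s+\frac12-\frac1q$. By (8), and Hölder's inequality if $p>2$, we have $\|(\beta_{jk})_k\|_{\ell^2}\le\|(\beta_{jk})_k\|_{\ell^q}\le M2^{-jr}$. With $m=\delta^{-2/(2s+1)}$, inequality (5) gives

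$$\|\hat\gamma_n-\gamma_0\|^2\lesssim\sum_{2^j\le m}2^j\delta^2+\sum_{2^j>m}\delta^{2-q}2^{-jqr}+2^{-2j_1r}\lesssim\delta^{4s/(2s+1)}+\delta^{4r}.$$

Finally, $s>1/p$ implies $r\ge\min(s,\frac12)\ge s/(2s+1)$. ∎

### 3.5. Boundedness of the density estimator

The three theorems are now proved. The following complement shows that the bound on $\hat\gamma_n$ assumed in [7] is automatic, so that for large $n$ the rate in Theorem 3 holds on all of $\Omega_n$. We localize the sign condition with an exponential weight, a classical device (see for instance [3]).

**Proposition 1.** *Assume (7) and $\|\gamma_0\|_\infty\le B$, with $j_1$ and $\mu$ as in Section 3.4. There is $B'=B'(A,a,B,c)$ such that, for large $n$, on $\Omega_n$ a maximizer $\hat\gamma_n$ exists and every maximizer satisfies $\|\hat\gamma_n\|_\infty\le B'$.*

*Proof.* On $\Omega_n$ the criterion is at most $P\gamma-b(\gamma)\le-\log\int(\gamma-P\gamma)_+$. The last integral is continuous, positively homogeneous, and positive for every nonzero $\gamma$ in the model. So the criterion tends to $-\infty$ at infinity, and a maximizer exists.

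Keep the notation $g,D$. Condition (1) holds, since its verification did not use $B'$. Below, $C$ denotes constants depending only on $A,a,B,c$. Put $N=2^{j_1}$, let $\Pi_\ell$ be the orthogonal projection onto $V_\ell$, and write $\Pi=\Pi_{j_1}$. By (1) and (7),

$$\|\Pi_\ell D\|_\infty\le C\mu2^{\ell/2}\le C(2^\ell/N)^{1/2}\qquad(\ell\le j_1).\tag{9}$$

The kernel of $\Pi$ is bounded by $CN$ and vanishes for $|x-y|>2A/N$. For $x_0\in[0,1]$ and $0<\eta\le1$, set $\omega(x)=e^{-\eta N|x-x_0|}$.

*Step 1: local averages of $|D|$.* Since $\Pi1=1$, the kernel bounds give $|\Pi\omega-\omega|\le C\eta\omega$. Fix $\eta$ so that $\Pi\omega\ge\omega/2$. By (9),

$$\int e^g\omega\le2\int e^g\,\Pi\omega=2\int\omega\,(\Pi f_0+\Pi D)\le C/N.$$

As $x_0$ is arbitrary, $\int_I|D|\le C/N$ for every interval $I$ of length $1/N$. With (7), this gives

$$\int|D\chi|\le C2^{-j/2}\qquad\text{for }\chi\in\{\phi_{jk},\psi_{jk}\},\ j\le j_1.\tag{10}$$

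*Step 2: local averages of $|g|$.* Let $1\le L\le j_1$ be an integer. Now take $\eta=4^{-L}$, and put $\ell=j_1-L$ and $S=\int\omega|g|$. Consider the orthonormal basis of $V_{j_1}$ made of the $L+1$ families $(\phi_{\ell k})_k$ and $(\psi_{jk})_k$, $\ell\le j<j_1$.

For a member $\chi$ with indices $(j,k)$, put $\omega_\chi=\omega(k2^{-j})$. On the support of $\chi$ we have $|\omega-\omega_\chi|\le C2^{-L}\omega_\chi$ and $\omega_\chi\le C\omega$. Hence, by (7), each family satisfies

$$\sum_\chi2^{-j/2}\omega_\chi|\langle g,\chi\rangle|\le CS.\tag{11}$$

Expanding $g\in V_{j_1}$ in this basis gives

$$\int\omega Dg=\sum_\chi\omega_\chi\langle g,\chi\rangle\langle D,\chi\rangle+\sum_\chi\langle g,\chi\rangle\int(\omega-\omega_\chi)D\chi.$$

In the first sum, the wavelet terms are nonpositive by (1). For the other terms, (9) gives $|\langle D,\phi_{\ell k}\rangle|\le C2^{-L/2}2^{-\ell/2}$, so by (11) they total at most $C2^{-L/2}S$. By (10) and (11), the second sum is at most $C(L+1)2^{-L}S$. Thus

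$$\int\omega Dg\le C2^{-L/2}S.\tag{12}$$

Put $\kappa=e^{-2B}/2$. Where $|g|\ge2B+1$, the function $D=e^g-f_0$ has the sign of $g$ and $|D|\ge\kappa$. Elsewhere $g$ and $D$ are bounded by $C$. So $Dg\ge\kappa|g|-C$ pointwise.

Fix $L$ so that the factor $C2^{-L/2}$ in (12) is at most $\kappa/2$. This choice does not depend on $n$, and $L\le j_1$ for large $n$. We obtain $S\le C\int\omega\le C4^L/N$. The kernel bounds then give

$$|g(x_0)|=|\Pi g(x_0)|\le CNS\le C4^L.$$

Since $x_0$ is arbitrary and $\hat\gamma_n=g-\int g$, the proposition follows. ∎

## References

[1] A. Cohen, Numerical Analysis of Wavelet Methods, North-Holland, Amsterdam, 2003.

[2] A. Cohen, I. Daubechies, P. Vial, Wavelets on the interval and fast wavelet transforms, Appl. Comput. Harmon. Anal. 1 (1993) 54–81.

[3] J.-M. Combes, L. Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators, Comm. Math. Phys. 34 (1973) 251–270.

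[4] D. Donoho, I. Johnstone, Ideal spatial adaptation by wavelet shrinkage, Biometrika 81 (1994) 425–455.

[5] D. Donoho, I. Johnstone, G. Kerkyacharian, D. Picard, Density estimation by wavelet thresholding, Ann. Statist. 24 (1996) 508–539.

[6] J. Huang, C.-H. Zhang, Estimation and selection via absolute penalized convex minimization and its multistage adaptive applications, J. Mach. Learn. Res. 13 (2012) 1839–1864.

[7] J.-M. Loubes, ℓ¹ sparsity and applications in estimation, C. R. Acad. Sci. Paris, Ser. I 344 (2007) 399–402.

[8] J.-M. Loubes, ℓ¹ penalty for ill-posed inverse problems, Comm. Statist. Theory Methods 37 (9) (2008); arXiv:0709.2606.

[9] J.-M. Loubes, S. van de Geer, Adaptive estimation with soft thresholding penalties, Statist. Neerlandica 56 (4) (2002) 454–479.

[10] P. Miller, T. Hohage, Maximal spaces for approximation rates in ℓ¹-regularization, arXiv:2005.14674.

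[11] J.-S. Pang, A posteriori error bounds for the linearly-constrained variational inequality problem, Math. Oper. Res. 12 (1987) 474–484.

[12] S. van de Geer, High-dimensional generalized linear models and the lasso, Ann. Statist. 36 (2008) 614–645.
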